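\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xs}{x^\star}
\newcommand{\Xs}{X^\star}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The Convergence Rate of Expectation-Maximization\\ for Multi-Reference Alignment at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
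\maketitle

\begin{abstract}
We determine how fast the population expectation-maximization (EM) algorithm converges in multi-reference alignment when the signal length $d$ is large. For fixed $d$ and vanishing signal-to-noise ratio (SNR), Balanov, Huleihel and Bendory showed that EM converges in two phases near the ground truth and needs $T\gtrsim\SNR^{-2}$ iterations.

We replace this bound by an asymptotic equality for the spectral gap of EM, valid for generic signals uniformly over all noise levels. With $\lambda=d\cdot\SNR$, the gap is asymptotic to $(e^\lambda-1-\lambda)/d$ below $\lambda=\frac23\log d$, follows a second explicit law up to $\lambda=2\log d$, and tends to one beyond it. The $\SNR^{-2}$ law is the limit $\lambda\to0$. Its constant is $2/d$, and no signal has an asymptotically smaller one. We also prove matching upper and lower bounds for the nonlinear iteration, in a neighborhood whose relative size does not shrink as $d\to\infty$ or $\SNR\to0$ with $\lambda$ bounded.

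Finally, for $\lambda\gg\log\log d$ and $\lambda=O(\log d)$, we find the iteration complexity from a generic template of any fixed correlation $\chi_0>0$ with the signal, up to a factor $O(\lambda^2)$. It is the local complexity at the reduced energy $\chi_0^2\lambda$.
\end{abstract}

\section{Introduction}

Several imaging problems, including cryo-electron microscopy, require recovering a signal from copies that have been moved by unknown transformations and buried in noise. Multi-reference alignment (MRA) is the basic model of this task~\cite{BCSZ}, and expectation-maximization (EM) is its standard solver~\cite{DLR,Sig}. This paper asks how many iterations the solver takes.

\subsection{Problem description}

Let $[\T_\ell x]_j=x_{j-\ell}$ denote the circular shifts of $\mathbb{R}^d$. An MRA observation of the signal $\xs$ is
\begin{equation}\label{eq:model}
Y=\T_\ell\xs+\xi,\qquad \ell\sim\mathrm{Unif}(\mathbb{Z}_d),\qquad \xi\sim\mathcal{N}(0,\sigma^2I_d),
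\end{equation}
where $\ell$ and $\xi$ are independent. We measure the signal strength by
\[
\SNR\triangleq\frac{\|\xs\|^2}{d\sigma^2},\qquad \lambda\triangleq\frac{\|\xs\|^2}{\sigma^2}=d\cdot\SNR .
\]

\paragraph{The expectation-maximization algorithm.}
With infinitely many observations, EM is the iteration $x^{(t+1)}=M(x^{(t)})$, where
\begin{equation}\label{eq:M}
M(x)\triangleq\E\sum_{\ell}\gamma_\ell\,\T_\ell^{-1}Y,\qquad
\gamma_\ell=\frac{\exp(\ip{Y}{\T_\ell x}/\sigma^2)}{\sum_r\exp(\ip{Y}{\T_rx}/\sigma^2)}.
\end{equation}
Its local speed is the \emph{spectral gap} $1-\rho(J)$, where $J$ is the Jacobian of $M$ at $\xs$ and $\rho$ is the spectral radius.

\paragraph{EM at low SNR in fixed dimension.}
Our starting point is the main result of Balanov, Huleihel and Bendory~\cite[Theorem~3.6, Corollary~3.8]{BHB}. For fixed $d$ and $\lambda\to0$, errors in the Fourier magnitudes contract at a rate of order $\lambda$, while errors in the Fourier phases are governed by $\rho(J)=1-\kappa_{\max}\lambda^2+O(\lambda^3)$. Hence EM needs $T\gtrsim\SNR^{-2}$ iterations. The constant $\kappa_{\max}\ge0$ is not evaluated, and the initialization must lie in an unquantified neighborhood that depends on the SNR.

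The matrix $I-J$ is a multiple of the Fisher information~\cite{DLR}. Fan \emph{et~al.}~\cite{FSWW,FLSWX} determined the orders of its eigenvalues for general group actions and noted the resulting slowness of EM. They also showed that, after a reparametrization, the negative log-likelihood is convex on a neighborhood independent of the noise. Katsevich and Bandeira~\cite{KB} related the low-SNR likelihood to moment matching, and Balanov, Bendory and Edidin~\cite{BBE} recently computed the leading terms of the Fisher information in general Gaussian latent-variable models. All of these results treat $d$ as a constant and $\lambda$ as a small parameter. The latter is a real restriction: the image experiment of~\cite{BHB} at $\SNR=5\cdot10^{-3}$ has $\lambda\approx20$.

\paragraph{MRA in high dimensions.}
Romanov, Bendory and Ordentlich~\cite{RBO} studied Gaussian signals with $\lambda=\alpha\log d$. They showed that $\alpha=2$ is the threshold for recovering a shift from a known template, and that the sample complexity changes at the same point. Dou, Fan and Zhou~\cite{DFZ} obtained minimax rates for continuous MRA on both sides of the window $1\lesssim\lambda\lesssim\log d$. These results concern samples rather than iterations. To our knowledge, the rate of EM had not been determined in this setting.

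\subsection{Main results}

For independent standard normal variables $Z_0,\dots,Z_{d-1}$, define
\begin{equation}\label{eq:pg}
p_d(\lambda)\triangleq\E\,\frac{e^{\lambda+\sqrt\lambda Z_0}}{e^{\lambda+\sqrt\lambda Z_0}+\sum_{\ell\ne0}e^{\sqrt\lambda Z_\ell}},
\qquad
g_d(\lambda)\triangleq\big(1-(1+\lambda)e^{-\lambda}\big)\,p_d(\lambda).
\end{equation}
If the shifts of $\xs$ were orthogonal, $p_d(\lambda)$ would be the expected posterior probability of the true shift.

\begin{thm}[Informal: the rate of EM in MRA]
For a generic signal and $d\to\infty$, the spectral gap of EM is $(1+o(1))\,g_d(d\cdot\SNR)$, uniformly over $0<\SNR<\infty$.
\end{thm}

\begin{table}[ht]
\centering\small
\caption{\textbf{The inverse spectral gap of EM}, up to a factor $1+o(1)$. The constant in the third row is $C_\alpha=\sqrt{2\alpha/\pi}\,\sin(\pi/\alpha-\pi/2)$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
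\begin{tabular}{|l|l|}
\hline
\textbf{Regime} & $1/(1-\rho(J))$\\ \hline\hline
$\lambda\to0$ & $2/(d\cdot\SNR^2)$\\ \hline
$\lambda\le\alpha\log d$, \ $\alpha<2/3$ & $d/(e^\lambda-1-\lambda)$\\ \hline
$\lambda=\alpha\log d$, \ $2/3<\alpha<2$ & $C_\alpha\sqrt{\log d}\;d^{(2-\alpha)^2/(8\alpha)}$\\ \hline
$\lambda\ge\alpha\log d$, \ $\alpha>2$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsubsection{Convergence near the ground truth}

\paragraph{The two phases.}
Theorem~\ref{thm:J} describes the whole Jacobian with an error smaller than its gap, and Table~\ref{tab} evaluates the gap. The first row gives $\kappa_{\max}\sim1/(2d)$. The remaining rows are beyond the reach of an expansion in $\lambda$. The two phases of~\cite{BHB} separate only when $\lambda\to0$ and merge when $\lambda\to\infty$, although EM stays polynomially slow for all $\alpha<2$.

\paragraph{Iteration complexity.}
Theorem~\ref{thm:local} shows that the linearization holds for all times if every Fourier coefficient of the initialization has relative error at most $c(1+\lambda)^{-10}$, with $c$ an absolute constant. Corollary~\ref{cor:T} then bounds the number of iterations from both sides, with the same leading constant. Proposition~\ref{prop:all} adds an explicit bound on the gap for every signal and every odd $d$.

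\subsubsection{Convergence from a distant template}
Theorem~\ref{thm:far} shows that a template of correlation $\chi_0$ costs $1/p_d(\chi_0^2\lambda)$ iterations, up to a factor $O(\lambda^2)$. The threshold for fast convergence therefore moves from $\alpha=2$ to $\alpha=2/\chi_0^2$.

\section{Preliminaries and fundamental properties}

\subsection{Notation}
We take $d\ge3$ odd, as in~\cite{BHB}, and rescale so that $\sigma=1$. Indices lie in $\mathbb{Z}_d$, and $\omega=e^{2\pi i/d}$. The Fourier coefficients of a signal are written in upper case, $X_k=d^{-1/2}\sum_jx_j\omega^{-jk}$. We abbreviate
\[
P_k=|\Xs_k|^2,\quad p=p_d(\lambda),\quad g=g_d(\lambda),\quad \Lambda=1+\lambda,\quad K=\log^3d,\quad\psi(y)=e^y-1-y.
\]
The letters $C,c$ denote positive absolute constants that may change between lines, and $\tO$ hides a fixed power of $\log d$. The iteration complexity is
\[
T_\varepsilon\triangleq\min\big\{t:\ \min_\ell\|x^{(t)}-\T_\ell\xs\|\le\varepsilon\|\xs\|\big\}.
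\]

\subsection{The population EM operator}
We use the following known facts; see~\cite[Theorem~3.3]{BHB}. The map $M$ is smooth and fixes $\xs$. The Jacobian $J$ is symmetric with spectrum in $[0,1]$, and
\begin{equation}\label{eq:Jvar}
\ip{u}{Ju}=\E\,\mathrm{Var}_{\ell\sim\gamma}\,\ip{Y}{\T_\ell u}.
\end{equation}
The weights $\gamma_\ell$ do not depend on the mean components of $x$ and $Y$. So EM recovers the mean in one step, and the other components evolve independently of it. From now on all signals are \emph{centered}, meaning $X_0=0$, the signal $\xs$ is nonzero, and $J$ acts on centered vectors.

\subsection{Generic signals}
Let $\nu_k=P_k/\lambda$ be the normalized power spectrum and $\varrho_r=\ip{\xs}{\T_r\xs}/\lambda$ the autocorrelation. Note that $\sum_r\varrho_r^2=d\sum_k\nu_k^2$.

\begin{assum}[Broadband signal]\label{ass}
\[
d\max_k\nu_k\le K,\qquad d\sum_k\nu_k^2\le3,\qquad
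\max_{r\ne0}|\varrho_r|\le\frac K{\sqrt d},\qquad
\max_{k\ne0}\Big|\sum_{r\ne0}\varrho_r^2\omega^{kr}\Big|\le\frac K{\sqrt d}.
\]
\end{assum}

The assumption does not involve $\lambda$ or the Fourier phases, and it allows Fourier coefficients to vanish. For large $d$ it holds for every signal with a flat spectrum, since then $\varrho_r=-1/(d-1)$ for $r\ne0$. It also holds for the Gaussian signals of~\cite{RBO}, after centering.

\begin{lem}\label{lem:gen}
If $\xs/\|\xs\|$ is uniform on the centered unit sphere, then Assumption~\ref{ass} holds with probability tending to one.
\end{lem}

\subsection{The rate function}
The sum in~\eqref{eq:pg} is the partition function of Derrida's random energy model~\cite{Der} with one planted state. Equivalently, $p_d$ is the success probability of the likelihood decoder for orthogonal signals. Calculations of the following kind are familiar in coding theory~\cite{Mer}, and we include one for completeness. It is proved in Appendix~\ref{app:p}, together with Lemma~\ref{lem:gen}.

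\begin{proposition}\label{prop:p}
The function $p_d$ is nondecreasing, and uniformly over $\lambda>0$,
\[
p_d(\lambda)=(1+o(1))\,\E\,\frac1{1+d\,e^{-\lambda/2-\sqrt\lambda Z_0}}.
\]
For $\lambda\le\frac14\log d$ we have $p_d(\lambda)=(1+O(d^{-1/4}))e^\lambda/d$. The values of $1/g_d(\lambda)$ are those of Table~\ref{tab}, and $p_d(\alpha\log d)=d^{-\mathcal{E}(\alpha)+o(1)}$, where
\[
\mathcal{E}(\alpha)=\begin{cases}1-\alpha,&0<\alpha\le2/3,\\ (2-\alpha)^2/(8\alpha),&2/3\le\alpha\le2,\\ 0,&\alpha\ge2.\end{cases}
\]
\end{proposition}

\section{EM convergence at every SNR}

We first describe the Jacobian, and then pass to the nonlinear iteration.

\subsection{Spectral decomposition of the Jacobian}

The following theorem is proved in Appendix~\ref{app:J}.

\begin{thm}[Sharp spectral gap]\label{thm:J}
There are absolute constants $c,C,d_0$ such that the following holds for all $d\ge d_0$ and all signals satisfying Assumption~\ref{ass}.
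\begin{enumerate}
\item \emph{(Spectral gap.)} For every $\lambda>0$,
\[
\left|\frac{1-\rho(J)}{g_d(\lambda)}-1\right|\le d^{-c}.
\]
\item \emph{(Full Jacobian.)} If $\lambda\le20\log d$, there is $h=h_d(\lambda)\in[0,C\Lambda^2g]$ such that $\|J-J_0\|_{\mathrm{op}}\le d^{-c}g$, where $J_0u$ has Fourier coefficients
\begin{equation}\label{eq:J0}
(1-g)U_k-2\re\big(\overline{\Xs_k}U_k\big)\Xs_k-\frac h\lambda\ip{\xs}{u}\Xs_k .
\end{equation}
\end{enumerate}
\end{thm}

On the subspace of phase directions,
\[
\mathcal{V}_{\mathrm{flat}}\triangleq\{u:\ \re(\overline{\Xs_k}U_k)=0\text{ for all }k\},
\]
the matrix $J_0$ is multiplication by $1-g$. Thus all Fourier phases converge at the same rate, to leading order. Apart from the rank-one term, the magnitude at frequency $k$ converges at rate $g+2P_k$. The ratio of the two rates, averaged over $k$, is $1+2\lambda/((d-1)g)$. By Proposition~\ref{prop:p}, this ratio diverges when $\lambda\to0$, tends to $1+2\lambda/\psi(\lambda)$ for fixed $\lambda$, and tends to one when $\lambda\to\infty$.

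The next bound requires no assumption on the signal. It is proved in Appendix~\ref{app:all}.

\begin{proposition}[A bound for every signal]\label{prop:all}
For every odd $d\ge3$ and every centered $\xs$,
\[
1-\rho(J)\le e^{\lambda/2}\Big(1+\frac{2+\lambda}{\sqrt d}\Big)\frac{e^\lambda-1-\lambda}{d-1-\sqrt d}.
\]
\end{proposition}

As $\lambda\to0$ and $d\to\infty$, the right-hand side is asymptotic to $g_d(\lambda)$. In this regime, broadband signals therefore have asymptotically the largest gap of all signals.

\subsection{Nonlinear convergence and iteration complexity}

Write $e^{(t)}=x^{(t)}-\xs$. The next two results are proved in Appendix~\ref{app:local}.

\begin{thm}[Linearization in an explicit neighborhood]\label{thm:local}
Fix $\alpha<2$. Let $d\ge d_0(\alpha)$ and $0<\lambda\le\alpha\log d$, and suppose that Assumption~\ref{ass} holds. If
\[
|X^{(0)}_k-\Xs_k|\le\delta\,|\Xs_k|\quad\text{for all }k,\qquad \delta\le c\Lambda^{-10},
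\]
then for all $t\ge0$,
\[
\|e^{(t)}-J^te^{(0)}\|\le C\Lambda^{10}\delta^2\,\rho(J)^t\,\|\xs\|.
\]
\end{thm}

\begin{corollary}[Two-sided iteration complexity]\label{cor:T}
In the setting of Theorem~\ref{thm:local}, let $\varepsilon_0=\|e^{(0)}\|/\|\xs\|$. Let $\varepsilon_{\mathrm{flat}}$ be the same ratio for the projection of $e^{(0)}$ onto $\mathcal{V}_{\mathrm{flat}}$, and put $\eta=C(\Lambda^{10}\delta+d^{-c})\delta$. For $1/d\le\varepsilon\le\varepsilon_{\mathrm{flat}}-\eta$,
\[
\frac{\log\big((\varepsilon_{\mathrm{flat}}-\eta)/\varepsilon\big)}{-\log(1-g)}\ \le\ T_\varepsilon\ \le\ 1+\frac{\log\big((\varepsilon_0+\eta)/\varepsilon\big)}{-\log(1-g)}.
\]
\end{corollary}

For example, let $\lambda$ be bounded, and let the initialization have the correct magnitudes and every phase off by $\pm\delta$, for a small fixed $\delta$. Then for fixed $\varepsilon\le\delta/2$,
\[
T_\varepsilon=\frac{d}{e^\lambda-1-\lambda}\Big(\log\frac\delta\varepsilon+O(\delta)+o(1)\Big).
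\]

\section{EM convergence from a distant template}

We now allow an initialization that has only a fixed positive correlation with the signal. The proof appears in Appendix~\ref{app:far}.

\begin{thm}[Iteration complexity from a correlated template]\label{thm:far}
Fix $\chi_0\in(0,1)$ and $0<\varepsilon<\sqrt{1-\chi_0^2}$. Let $d\to\infty$ with $\lambda/\log\log d\to\infty$ and $\lambda=O(\log d)$. Suppose that $\|x^{(0)}\|^2=\lambda$ and $\ip{x^{(0)}}{\xs}=\chi_0\lambda$, and that for all $x,x'\in\{\xs,x^{(0)}\}$,
\begin{equation}\label{eq:pair}
\max_k|X_k|^2\le K\lambda/d,\qquad\max_{r\ne0}|\ip{x}{\T_rx'}|\le K\lambda/\sqrt d.
\end{equation}
Then there is a constant $C_1=C_1(\chi_0,\varepsilon)$ such that, for all large $d$,
\[
\frac1{C_1\lambda^2\,p_d(\chi_0^2\lambda)}\ \le\ T_\varepsilon\ \le\ \frac{C_1}{p_d(\chi_0^2\lambda)}.
\]
In particular, $T_\varepsilon=d^{\mathcal{E}(\chi_0^2\alpha)+o(1)}$ when $\lambda=\alpha\log d$.
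\end{thm}

The restriction on $\varepsilon$ excludes accuracies that can be reached by rescaling the template. Condition~\eqref{eq:pair} holds with probability tending to one if $\xs$ is as in Lemma~\ref{lem:gen} and $x^{(0)}$ is uniform among the centered vectors with the stated norm and correlation (Appendix~\ref{app:p}).

For $2<\alpha<2/\chi_0^2$, Theorem~\ref{thm:J} gives $\rho(J)\to0$, yet EM needs a number of iterations polynomial in $d$. In this range the Jacobian does not predict the cost of reaching a fixed accuracy.

\section{Discussion and outlook}

\paragraph{The method.}
The EM operator depends on its argument through the mean and the covariance of the $d$ correlation scores. We expand it around the model in which these scores are independent, rather than around zero signal. The small parameter is then the coherence of the signal, and not the SNR. Scores were compared with independent ones in~\cite{RBO} in order to locate their maximum. We need a comparison with small relative error, and obtain it from the Gaussian interpolation formula of spin glass theory~\cite{Tal}.

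\paragraph{Open problems.}
Like the convergence theorem of~\cite{BHB}, our results concern the population operator. We do not determine how many samples the empirical operator needs to attain the same rate. For signals with rapidly decaying spectra we have only Proposition~\ref{prop:all}. It would also be interesting to extend Theorem~\ref{thm:far} to $\lambda=O(\log\log d)$ and to remove its factor $\lambda^2$.

\begin{thebibliography}{99}\small
\bibitem{BBE} A.~Balanov, T.~Bendory and D.~Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.
\bibitem{BHB} A.~Balanov, W.~Huleihel and T.~Bendory. Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435.
\bibitem{BCSZ} A.~S.~Bandeira, M.~Charikar, A.~Singer and A.~Zhu. Multireference alignment using semidefinite programming. arXiv:1308.5256.
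\bibitem{BNR} A.~S.~Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.
\bibitem{DLR} A.~P.~Dempster, N.~M.~Laird and D.~B.~Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39, 1977.
\bibitem{Der} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{DFZ} Z.~Dou, Z.~Fan and H.~Zhou. Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
\bibitem{FLSWX} Z.~Fan, R.~R.~Lederman, Y.~Sun, T.~Wang and S.~Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. arXiv:2107.01305.
\bibitem{FSWW} Z.~Fan, Y.~Sun, T.~Wang and Y.~Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. arXiv:2004.00041.
\bibitem{KB} A.~Katsevich and A.~S.~Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202.
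\bibitem{Mer} N.~Merhav. Relations between random coding exponents and the statistical physics of random codes. \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{Nel} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
\bibitem{RBO} E.~Romanov, T.~Bendory and O.~Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482.
\bibitem{Sig} F.~J.~Sigworth. A maximum-likelihood approach to single-particle image refinement. \emph{J. Struct. Biol.} 122, 1998.
\bibitem{Tal} M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:tools} develops the comparison with independent scores. Appendix~\ref{app:p} treats the rate function and random signals. Appendices~\ref{app:J}, \ref{app:local} and~\ref{app:far} prove the results on the Jacobian, on the local iteration and on distant templates, respectively.

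\section{Preliminaries: Gaussian interpolation}\label{app:tools}

\subsection{The EM operator as a pair of Fourier multipliers}

Call a pair $\theta=(m,q)$ of real sequences on $\mathbb{Z}_d$ \emph{admissible} if the matrix $(q_{\ell-r})$ is symmetric and positive semidefinite. Such pairs form a convex subset of $\mathbb{R}^{2d}$. Draw a Gaussian vector $s$ with mean $m$ and this covariance, and let $\gamma_\ell(s)=e^{s_\ell}/\sum_re^{s_r}$. Given $s$, draw $\ell_1,\ell_2,\dots$ independently from $\gamma(s)$, and set $\ell_0=0$. We write $\PP_\theta$ and $\E_\theta$ for the resulting law, and define
\[
a_k(\theta)=\E_\theta\,\omega^{k\ell_1},\qquad b_k(\theta)=\E_\theta\,\omega^{k(\ell_1-\ell_2)}.
\]
For a sequence $f$, put $\tilde f_k=d^{-1}\sum_rf_r\omega^{kr}$. To a signal $x$ we attach the pair $\theta(x)$ given by $m_r=\ip{\xs}{\T_rx}$ and $q_r=\ip{x}{\T_rx}$. Then $\tilde m_k=\overline{\Xs_k}X_k$ and $\tilde q_k=|X_k|^2$, so both sequences sum to zero.

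The next identity extends a computation made for pure noise in~\cite[Appendix~J]{BHB}.

\begin{lem}\label{lem:mult}
The Fourier coefficients of $M(x)$ are $(1-b_k(\theta(x)))X_k+a_k(\theta(x))\Xs_k$.
\end{lem}
\begin{proof}
The sum in~\eqref{eq:M} is unchanged when $Y$ is shifted, so we may take $Y=\xs+\xi$. The scores $\ip{Y}{\T_\ell x}$ are then Gaussian with parameters $\theta(x)$. Gaussian integration by parts gives $\E[\gamma_\ell\xi]=\E[\gamma_\ell(\T_\ell x-\sum_r\gamma_r\T_rx)]$. Hence
\[
M(x)=x+\sum_\ell\E[\gamma_\ell]\,\T_{-\ell}\xs-\sum_{\ell,r}\E[\gamma_\ell\gamma_r]\,\T_{r-\ell}x.\qedhere
\]
\end{proof}

\subsection{Differentiation and comparison}

For a direction $\theta'=(m',q')$ with $q'$ symmetric, define
\[
W_n(\theta')=\sum_{i=1}^nm'_{\ell_i}-n\,m'_{\ell_{n+1}}+\sum_{1\le i<j\le n}q'_{\ell_i-\ell_j}-n\sum_{i=1}^nq'_{\ell_i-\ell_{n+1}}+\frac{n(n+1)}2\,q'_{\ell_{n+1}-\ell_{n+2}}.
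\]
This expression is unchanged when constants are added to $m'$ and $q'$. The following is a standard replica computation; compare~\cite[Chapter~1]{Tal}.

\begin{lem}\label{lem:diff}
For any function $f$ of $\ell_1,\dots,\ell_n$, the derivative of $\theta\mapsto\E_\theta f$ in the direction $\theta'$ is $\E_\theta[fW_n(\theta')]$. If $f\ge0$ and $\theta_1,\theta_2$ are admissible, then
\begin{equation}\label{eq:comp}
\E_{\theta_1}f\le\exp\big(C_n\|\theta_1-\theta_2\|_\infty\big)\,\E_{\theta_2}f.
\end{equation}
\end{lem}
\begin{proof}
Fix $\ell_1,\dots,\ell_n$. Let $F(s)=\prod_i\gamma_{\ell_i}(s)$ and $N_r=\#\{i:\ell_i=r\}-n\gamma_r$. Then
\[
\partial_rF=FN_r,\qquad\partial_r\partial_{r'}F=F\big(N_rN_{r'}-n\gamma_r\one_{r=r'}+n\gamma_r\gamma_{r'}\big).
\]
These derivatives are bounded. By Gaussian interpolation, which allows singular covariances, the derivative of $\E F$ is $\E[\sum_rm'_r\partial_rF+\frac12\sum_{r,r'}q'_{r-r'}\partial_r\partial_{r'}F]$. Writing each extra factor $\gamma$ as a new index $\ell_{n+1}$ or $\ell_{n+2}$ gives $W_n$. Since $|W_n(\theta')|\le C_n\|\theta'\|_\infty$, integration along a segment gives~\eqref{eq:comp}.
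\end{proof}

We write $Da_k(\theta)\theta'$ and $Db_k(\theta)\theta'$ for these derivatives. Applying the lemma twice gives the second derivative $\E_\theta[fW_n(\theta')W_{n+2}(\theta'')]$.

\subsection{Independent scores}

Let $\ee$ be the indicator sequence of $0$. For the pair $\bar\theta=(m_0\ee,q_0\ee)$ the scores are independent. Put
\[
A(m_0,q_0)=\PP_{\bar\theta}(\ell_1=0),\qquad B(m_0,q_0)=\PP_{\bar\theta}(\ell_1=\ell_2).
\]
If we add a common uniform element to $\ell_0,\ell_1,\dots$, their law becomes invariant under all permutations of $\mathbb{Z}_d$. Each difference $\ell_i-\ell_j$ thus takes all nonzero values with equal probability, which is at most $1/(d-1)$. In particular, for $k\ne0$,
\begin{equation}\label{eq:ab}
a_k(\bar\theta)=\frac{dA-1}{d-1},\qquad b_k(\bar\theta)=\frac{dB-1}{d-1}.
\end{equation}

\begin{lem}\label{lem:temp}
Let $\mu>0$ and $s\sim\mathcal{N}(\mu\ee,\mu I)$. For $\tau,\tau'>0$ define $G(\tau,\tau')=\E\sum_\ell\gamma_\ell(\tau s)\gamma_\ell(\tau's)$. Then $G$ is symmetric and nondecreasing in each argument, and
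\[
A(\tau\mu,\tau^2\mu)=G(1,\tau),\qquad B(\tau\mu,\tau^2\mu)=G(\tau,\tau),\qquad p_d(\mu)=G(1,1)\ge1/d.
\]
\end{lem}
\begin{proof}
If the nonzero mean is placed at a uniform position, then $\gamma(s)$ is the posterior distribution of that position. This gives the formula for $A$, known as the Nishimori identity. The formula for $B$ is the definition, $p_d(\mu)=A(\mu,\mu)$, and $\sum_\ell\gamma_\ell^2\ge1/d$. Finally, $\partial_\tau G$ is the expected covariance of $s_\ell$ and $\gamma_\ell(\tau's)$ under $\ell\sim\gamma(\tau s)$. It is nonnegative because the two sequences are similarly ordered.
\end{proof}

Our main reference pair is $\theta^\circ=(\lambda\ee,\lambda\ee)$. Lemma~\ref{lem:temp} gives $A=B=p\ge1/d$ there, so
\begin{equation}\label{eq:atoms}
\PP_{\theta^\circ}(\ell_i-\ell_j=r)\le p\qquad\text{for all }r\text{ and all }i\ne j.
\end{equation}
Hence $\E_{\theta^\circ}W_n(\theta')^2\le C_np\|\theta'\|_2^2$. By~\eqref{eq:comp} and the Cauchy--Schwarz inequality,
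\begin{equation}\label{eq:second}
|D^2a_k(\theta)[\theta',\theta'']|+|D^2b_k(\theta)[\theta',\theta'']|\le Cp\,\|\theta'\|_2\|\theta''\|_2\qquad\text{if }\|\theta-\theta^\circ\|_\infty\le2.
\end{equation}

\begin{lem}\label{lem:exch}
Let $d\ge5$ and $k\ne0$, and suppose that $m'$ and $q'$ sum to zero. Then
\begin{align*}
Da_k(\bar\theta)\theta'&=\tilde m'_k+L_a(m'_0,q'_0)+O(\eta)\big(|\tilde m'_k|+|\tilde q'_k|\big),\\
Db_k(\bar\theta)\theta'&=\tilde q'_k+L_b(m'_0,q'_0)+O(\eta)\big(|\tilde m'_k|+|\tilde q'_k|\big),
\end{align*}
where $L_a,L_b$ are real linear forms that do not depend on $k$ and have coefficients $O(\eta)$. One may always take $\eta=1$. For $\bar\theta=\theta^\circ$ one may take $\eta=\lambda p$.
\end{lem}
\begin{proof}
Both derivatives are sums of terms $\E[\omega^{k(\ell_i-\ell_j)}f_{\ell_{i'}-\ell_{j'}}]$, with $f\in\{m',q'\}$ and indices at most $4$. Condition on the \emph{pattern} of equalities among $\ell_0,\dots,\ell_4$. After the common uniform shift, the distinct values are a uniform sample without replacement. Given also $\ell_i-\ell_j=r$, and since $f$ sums to zero, the conditional mean of $f_{\ell_{i'}-\ell_{j'}}$ is one of
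\[
f_0,\qquad-\frac{f_0}{d-1},\qquad f_{\pm r},\qquad-\frac{f_0+f_{\pm r}}{d-2},\qquad\frac{f_r+f_{-r}-(d-4)f_0}{(d-2)(d-3)},
\]
according to the pattern. Moreover, $r$ is either zero or uniform on the nonzero residues. Given the pattern, each term is therefore a combination of $f_0$, $\tilde f_k$ and $\overline{\tilde f_k}$, with bounded real coefficients that do not depend on $k$ or $\bar\theta$.

At $\bar\theta=0$ the indices $\ell_1,\ell_2,\dots$ are independent and uniform, and the two derivatives equal $\tilde m'_k$ and $\tilde q'_k$. The claim thus holds with $\eta$ the total variation distance between the pattern laws at $\bar\theta$ and at $0$. At $\theta^\circ$ this distance is $O(p)$ by~\eqref{eq:atoms}. For $\lambda\le1$ it is $O(\lambda/d)$, by~\eqref{eq:comp} applied to the patterns containing an equality. In both cases it is $O(\lambda p)$.
\end{proof}

\subsection{Two consequences}

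\begin{lem}\label{lem:coarse}
Let $\theta(x)=(m,q)$. Suppose that $|X_k|,|\Xs_k|=\tO(d^{-1/2})$ for all $k$, and that $|m_r|,|q_r|\le1$ for $r\ne0$. Then, uniformly over $k\ne0$,
\[
a_k(\theta(x))=A(m_0,q_0)+\tO(1/d),\qquad b_k(\theta(x))=B(m_0,q_0)+\tO(1/d).
\]
\end{lem}
\begin{proof}
Expand around $\bar\theta=(m_0\ee,q_0\ee)$ in the direction $\theta'=\theta(x)-\bar\theta$. The constant term is~\eqref{eq:ab}. For the linear term, add constants so that both sequences in $\theta'$ sum to zero. Their values at $0$ and their coefficients $\tilde m'_k,\tilde q'_k$ are then $\tO(1/d)$, and Lemma~\ref{lem:exch} applies. For the remainder, use $\theta'$ itself, which vanishes at $0$. By~\eqref{eq:comp}, each nonzero value of $\ell_i-\ell_j$ has probability $O(1/d)$ along the segment. The second derivative is thus at most $C\|\theta'\|_2^2/d\le C\sum_k(|\tilde m_k|^2+|\tilde q_k|^2)=\tO(1/d)$.
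\end{proof}

\begin{lem}\label{lem:fine}
Let $\theta^\star=\theta(\xs)$. Suppose that Assumption~\ref{ass} holds, $\lambda\le20\log d$, and $d$ is large. Then $\Delta_k=(Da_k(\theta^\star)-Da_k(\theta^\circ))\theta'$ satisfies
\[
\max_k|\Delta_k|\le C\lambda p\|\theta'\|_2,\qquad\Big(\frac1d\sum_k|\Delta_k|^2\Big)^{1/2}\le\frac{CK}{\sqrt d}\,\lambda p\|\theta'\|_2.
\]
The same holds with $b_k$ in place of $a_k$.
\end{lem}
\begin{proof}
We have $\|\theta^\star-\theta^\circ\|_2\le C\lambda$ and $\|\theta^\star-\theta^\circ\|_\infty\le K\lambda/\sqrt d\le1$. The first bound follows from~\eqref{eq:second}. For the second, write $\Delta_k=\sum_rf_r\omega^{kr}$ with $f_r=(\E_{\theta^\star}-\E_{\theta^\circ})[\one_{\ell_1=r}W_1(\theta')]$. Applying~\eqref{eq:comp} to each value of $(\ell_1,\ell_2,\ell_3)$ gives
\[
|f_r|\le\frac{CK\lambda}{\sqrt d}\,\E_{\theta^\circ}\big[\one_{\ell_1=r}|W_1|\big].
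\]
By Cauchy--Schwarz and~\eqref{eq:atoms}, $\sum_rf_r^2\le C(K^2\lambda^2/d)\,p\,\E_{\theta^\circ}W_1^2$. Parseval's identity concludes the proof. For $b_k$, use $\one_{\ell_1-\ell_2=r}$ and $W_2$.
\end{proof}

\section{The rate function and random signals}\label{app:p}

\subsection{Proof of Proposition~\ref{prop:p}}

By Lemma~\ref{lem:temp}, $p$ is the expected squared norm of a posterior probability vector. Lowering $\lambda$ amounts to adding independent noise to the observation, so Jensen's inequality shows that $p_d$ is nondecreasing.

\paragraph{Step 1: Reduction to one integral.}
Let $\varphi(y)=1/(1+e^{-y})$ and $V=\lambda/2+\sqrt\lambda Z_0-\log d$. Put $F(y)=\E\varphi(V-y)$ and $f=F(0)$. Then $p=\E F(\log S)$, where $S=\sum_{\ell\ne0}\Xi_\ell$ and $\Xi_\ell=e^{\sqrt\lambda Z_\ell-\lambda/2}/d$. Jensen's inequality gives $p\ge f\ge1/(d+1)$.

Let $S'=\sum_{\ell\ne0}\min(\Xi_\ell,1)\le S$. The Gaussian change of measure $d\,\E[\Xi_\ell H(\Xi_\ell)]=\E H(e^V)$ yields
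\[
\E S'\ge(1-1/d)(1-f),\qquad\sum_{\ell\ne0}\E\min(\Xi_\ell,1)^2\le v\triangleq\E e^{-|V|}\le2f.
\]
The summands are nonnegative, so the Chernoff bound with $e^{-y}\le1-y+y^2/2$ gives $\PP(S'\le\E S'-y)\le e^{-y^2/(2v)}$. Take $y=f^{1/3}$, and use $F(\log S)\le\min(1,f/S)$ for $S\le1$. This gives
\begin{equation}\label{eq:pf}
f\le p\le(1+Cf^{1/3})f.
\end{equation}
To prove that $p/f\to1$ uniformly, it suffices to consider sequences along which $f$ converges. The limit $0$ is covered by~\eqref{eq:pf}, and the limit $1$ by $f\le p\le1$. Otherwise $\lambda\to\infty$, since $f\le e^\lambda/d$. The density of $V$ then tends to zero uniformly, so $v\to0$ and $\sup|F'|\to0$. Hence $S$ is bounded away from zero with probability tending to one, and $p\le f+o(1)$.

\paragraph{Step 2: Evaluation.}
Exponential tilting gives $f=(e^\lambda/d)\,\E[1-\varphi(V+\lambda)]$. The expectation is at least $1-e^{2\lambda}/d$, which together with~\eqref{eq:pf} proves the claim for $\lambda\le\frac14\log d$. The expectation tends to one whenever $\lambda\le\alpha\log d$ with $\alpha<2/3$, since $V+\lambda\to-\infty$ in probability.

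For $\lambda=\alpha\log d$ with $2/3<\alpha<2$, put $\varsigma=1/\alpha-1/2\in(0,1)$. Then $V\sim\mathcal{N}(-\varsigma\lambda,\lambda)$, and dominated convergence gives
\[
f=\frac{e^{-\varsigma^2\lambda/2}}{\sqrt{2\pi\lambda}}\int\varphi(y)e^{-\varsigma y-y^2/(2\lambda)}\,dy\sim\frac{e^{-\varsigma^2\lambda/2}}{\sqrt{2\pi\lambda}}\cdot\frac\pi{\sin\pi\varsigma}.
\]
For $\alpha>2$ we have $V\to\infty$ in probability, so $f\to1$. The exponents at $\alpha=2/3$ and $\alpha=2$ follow by monotonicity.\qed

\subsection{Proof of Lemma~\ref{lem:gen}}

We may write $\nu_k=\eta_k/\sum_j\eta_j$, where $\eta_0=0$, $\eta_{-k}=\eta_k$, and $\eta_1,\dots,\eta_{(d-1)/2}$ are independent standard exponentials. With probability $1-O(d^{-2})$ they are all at most $3\log d$, so we may truncate them at that level. The averages
\[
\frac1d\sum_j\eta_j\omega^{jr}\qquad\text{and}\qquad\frac1d\sum_j\eta_j\eta_{k-j}
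\]
then have means $\one_{r=0}+O(1/d)$ and $1+\one_{k=0}+O(1/d)$. Changing one variable changes them by $O(\log^2d/d)$. By McDiarmid's inequality and a union bound, they are all within $O(d^{-1/2}\log^{5/2}d)$ of their means, with probability tending to one. The lemma follows from the identities $\varrho_r=\sum_j\nu_j\omega^{jr}$ and $\sum_r\varrho_r^2\omega^{kr}=d\sum_j\nu_j\nu_{k-j}$.\qed

This argument gives the bounds with $o(K)$ in place of $K$. For an independent copy $x'$ of $\xs$, concentration on the sphere also gives $\max_r|\ip{x'}{\T_r\xs}|=O(\lambda\sqrt{\log d/d})$. A uniform template of correlation $\chi_0$ is a linear combination of $\xs$ and $x'$ with bounded coefficients, so it satisfies~\eqref{eq:pair} with probability tending to one.

\section{The EM Jacobian}\label{app:J}

We use two facts that also underlie the bounds of~\cite{BNR}. Let $L_x(\xi)=d^{-1}\sum_\ell e^{\ip{\xi}{\T_\ell x}-\|x\|^2/2}$ be the likelihood ratio against pure noise, and put $L=L_{\xs}$. For standard Gaussian $\xi$,
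\begin{equation}\label{eq:L}
L\ge e^{-\lambda/2},\qquad\E[L_xL_{x'}]=\frac1d\sum_re^{\ip{x}{\T_rx'}}.
\end{equation}
The inequality is Jensen's, since $\xs$ is centered. We also set
\begin{equation}\label{eq:beta}
\beta_k(\lambda)\triangleq\frac1d\sum_re^{\lambda\varrho_r}\omega^{kr}=\one_{k=0}+\lambda\nu_k+\frac1d\sum_r\psi(\lambda\varrho_r)\omega^{kr}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:J}}

In Steps 1--3 we assume $\lambda\le20\log d$ and $k\ne0$. Let $c_0\le1/20$ be a small absolute constant, chosen in Step~2. Since $1-(1+\lambda)e^{-\lambda}\ge\lambda^2/(2\Lambda^2)$, we have
\begin{equation}\label{eq:units}
\lambda^2p\le2\Lambda^2g.
\end{equation}

\paragraph{Step 1: The diagonal multiplier.}
We claim that $b_k^\star\triangleq b_k(\theta^\star)$ satisfies
\begin{equation}\label{eq:bstar}
|b_k^\star-P_k-g|\le d^{-c}g.
\end{equation}
Suppose first that $\lambda\ge c_0\log d$. Then $p\ge d^{c_0-1}/2$ by Proposition~\ref{prop:p}, and $g=(1+O(d^{-c}))p$. Also $P_k=\tO(1/d)$, and Lemma~\ref{lem:coarse} gives $b_k^\star=p+\tO(1/d)$. This proves~\eqref{eq:bstar}.

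Now let $\lambda\le c_0\log d$, so that $g=(1+O(d^{-1/4}))\psi(\lambda)/d$. Define
\[
N_k=\frac1d\sum_\ell\omega^{k\ell}e^{\ip{\xi}{\T_\ell\xs}-\lambda/2}.
\]
The quantity $|\sum_\ell\gamma_\ell\omega^{k\ell}|^2$ is a shift-invariant function of the observation. A change of measure therefore gives $b_k^\star=\E[|N_k|^2/L]$. On the other hand, $\E|N_k|^2=\beta_k(\lambda)$ and $\E(L-1)^2=\beta_0(\lambda)-1$. Expanding $\psi$ in~\eqref{eq:beta} and using Assumption~\ref{ass}, we obtain
\begin{gather*}
\beta_k(\lambda)=P_k+\psi(\lambda)/d+\tO(\lambda^2d^{-3/2}),\\
\beta_0(\lambda)-1=O(\lambda^2e^\lambda/d),\qquad\beta_k(3\lambda)=\tO(\lambda e^{3\lambda}/d).
\end{gather*}
Nelson's inequality~\cite{Nel} states that the Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from Gaussian $L^2$ to $L^4$. This operator maps the function $N_k$ built from $\sqrt3\xs$ to $N_k$ itself. Hence $\|N_k\|_{L^4}^2\le\beta_k(3\lambda)$, and
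\[
|b_k^\star-\beta_k(\lambda)|\le e^{\lambda/2}\|L-1\|_{L^2}\|N_k\|_{L^4}^2=\tO(\lambda^2e^{4\lambda}d^{-3/2}).
\]
Since $e^{4\lambda}\le d^{1/5}$ and $\psi(\lambda)\ge\lambda^2/2$, the claim follows.

\paragraph{Step 2: The rank-one coefficient.}
Let $h_0=\lambda(L_b-L_a)(1,2)$, with the forms of Lemma~\ref{lem:exch} at $\theta^\circ$. Then $|h_0|\le C\lambda^2p$. If $m'$ sums to zero and $q'_r=m'_r+m'_{-r}$, that lemma gives
\begin{equation}\label{eq:ba}
(Db_k-Da_k)(\theta^\circ)\theta'=2\re\tilde m'_k-\tilde m'_k+\frac{h_0}\lambda m'_0+O(\lambda p|\tilde m'_k|).
\end{equation}
We show that $h_0\ge-d^{-c}\lambda^2p$. Take $m'=\ee-1/d$. By~\eqref{eq:ab}, the left side of~\eqref{eq:ba} equals $\frac d{d-1}R$, where $R=(\partial_1+2\partial_2)(B-A)(\lambda,\lambda)$. Therefore
\begin{equation}\label{eq:h0}
h_0=\frac{\lambda d^2}{(d-1)^2}\Big(R-\frac{d-1}{d^2}\Big)+O(\lambda^2p/d).
\end{equation}
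By Lemma~\ref{lem:temp} with $\mu=\lambda$, the number $\lambda R$ is the derivative of $G(\tau,\tau)-G(1,\tau)$ at $\tau=1$. By symmetry this equals the derivative of $G(1,\tau)$. Thus $R=(\partial_1+2\partial_2)A(\lambda,\lambda)\ge0$. If $\lambda\ge c_0\log d$, this suffices, because $p\ge d^{c_0-1}/2$.

For $\lambda\le c_0\log d$, we use Lemma~\ref{lem:diff} to write
\[
R=p-3\,\PP_{\theta^\circ}(\ell_1=\ell_2=0)+2\,\PP_{\theta^\circ}(\ell_1=0,\ \ell_2=\ell_3).
\]
By~\eqref{eq:comp}, both probabilities equal $d^{-2}e^{O(\lambda)}$. Since $p\ge1/d$, the bracket in~\eqref{eq:h0} is at least $-C\lambda e^{C\lambda}/d^2$. Choosing $c_0$ so that $e^{C\lambda}\le\sqrt d$ proves the claim.

We set $h=\max(h_0,0)$. Then $0\le h\le C\Lambda^2g$ and $|h-h_0|\le d^{-c}\lambda^2p$.

\paragraph{Step 3: The Jacobian.}
The derivative of $\theta(x)$ at $\xs$ in the direction $u$ is $\theta'=(m',q')$, where $m'_r=\ip{\xs}{\T_ru}$ and $q'_r=m'_r+m'_{-r}$. Here $\tilde m'_k=\overline{\Xs_k}U_k$ and $\|m'\|_2^2=d\sum_kP_k|U_k|^2$. By Lemma~\ref{lem:mult}, the Fourier coefficients of $Ju$ are
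\begin{equation}\label{eq:Ju}
(1-b_k^\star)U_k-\big[(Db_k-Da_k)(\theta^\star)\theta'\big]\Xs_k.
\end{equation}
Replace $\theta^\star$ by $\theta^\circ$ using Lemma~\ref{lem:fine}, apply~\eqref{eq:ba}, and replace $h_0$ by $h$. Since $|\tilde m'_k|\le\|m'\|_2/\sqrt d$, we find that $(J-J_0)u$ has coefficients
\begin{equation}\label{eq:err}
(g+P_k-b_k^\star)U_k+\epsilon_k\Xs_k,
\end{equation}
where $\epsilon_0=0$ and
\begin{equation}\label{eq:eps}
\max_k|\epsilon_k|\le C\lambda p\|m'\|_2,\qquad\Big(\frac1d\sum_k|\epsilon_k|^2\Big)^{1/2}\le d^{-c}\lambda p\|m'\|_2.
\end{equation}
As $dP_k\le K\lambda$, the second term of~\eqref{eq:err} has Euclidean norm at most $Kd^{-c}\lambda^2p\|u\|$. Together with~\eqref{eq:units} and~\eqref{eq:bstar}, this proves part~2 after decreasing $c$.

By~\eqref{eq:J0}, the matrix $(1-g)I-J_0$ is positive semidefinite and vanishes on $\mathcal{V}_{\mathrm{flat}}\ne\{0\}$. So the largest eigenvalue of $J_0$ is $1-g$. Weyl's inequality gives part~1 for $\lambda\le20\log d$.

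\paragraph{Step 4: The range $\lambda>20\log d$.}
Take $Y=\xs+\xi$ and $\|u\|=1$. By~\eqref{eq:Jvar},
\[
\ip{u}{Ju}\le\sum_{\ell\ne0}\E\big[\gamma_\ell\ip{Y}{\T_\ell u-u}^2\big].
\]
We bound $\gamma_\ell\le\min(1,\gamma_\ell/\gamma_0)\le\exp(\ip{Y}{\T_\ell\xs-\xs}/2)$. This exponential has mean $e^{-\lambda(1-\varrho_\ell)/4}\le e^{-\lambda/8}$, and tilting by it moves the mean of $Y$ to $(\xs+\T_\ell\xs)/2$. Hence $\rho(J)\le4d\Lambda e^{-\lambda/8}=O(1/d)$. The same bound on $\gamma_\ell$ for independent scores gives $1-p\le de^{-\lambda/4}$. So $g=1-O(1/d)$, which completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

Since $M(x)=x+\nabla_x\E\log L_x(Y)$, the matrix $I-J$ is the Fisher information. By~\eqref{eq:L},
\[
\ip{u}{(I-J)u}=\E\frac{(\partial_uL)^2}L\le\frac{e^{\lambda/2}}d\sum_re^{\lambda\varrho_r}\big(\ip{u}{\T_ru}+\ip{u}{\T_r\xs}\ip{\xs}{\T_ru}\big).
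\]
Let $u\in\mathcal{V}_{\mathrm{flat}}$ be a unit vector supported on the frequencies $\pm k\ne0$. The bracket then equals $\cos(2\pi kr/d)-2P_k\sin^2(2\pi kr/d)$, and so
\[
1-\rho(J)\le e^{\lambda/2}\big(\beta_k-P_k\beta_0+P_k\beta_{2k}\big).
\]
The sequence $\beta$ is the convolution exponential $\sum_nP^{*n}/n!$. Hence $\beta_k\ge\one_{k=0}+P_k$ and $\sum_k\beta_k=e^\lambda$. At least $d-1-\sqrt d$ nonzero frequencies satisfy $P_k\le\lambda/\sqrt d$. Because $k\mapsto2k$ permutes the nonzero residues, the sum of $\beta_k-P_k\beta_0+P_k\beta_{2k}$ over these frequencies is at most $\psi(\lambda)+\lambda(e^\lambda-1)/\sqrt d$. Averaging, and using $\lambda(e^\lambda-1)\le(2+\lambda)\psi(\lambda)$, proves the bound.\qed

\section{Local convergence of the nonlinear iteration}\label{app:local}

\subsection{Proof of Theorem~\ref{thm:local}}

By Lemma~\ref{lem:mult}, a frequency with $\Xs_k=0$ stays zero along the iteration. On the other frequencies we use the relative coordinates $z_k=X_k/\Xs_k$ and $w_k=z_k-1$. We regard $J$ as a real-linear map on sequences with $w_{-k}=\overline{w_k}$. Besides $\|w\|_\infty$, we use the norms
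\[
\|w\|_{[1]}^2=\sum_k\nu_k|w_k|^2=\frac{\|x-\xs\|^2}\lambda,\qquad\|w\|_{[2]}^2=d\sum_k\nu_k^2|w_k|^2.
\]
Both are at most $\sqrt3\|w\|_\infty$. For large $d$, Proposition~\ref{prop:p} gives $\Lambda^2g=o(1)$. Also $P_k^2\le K^2\lambda^2/d^2\le g$, by~\eqref{eq:units} and $p\ge1/d$.

\paragraph{Step 1: A norm in which $J$ contracts every coordinate.}
In relative coordinates, \eqref{eq:J0} and~\eqref{eq:err} read
\begin{equation}\label{eq:Jw}
(Jw)_k=(1-g)w_k-2P_k\re w_k-h\sum_j\nu_jw_j+(g+P_k-b_k^\star)w_k+\epsilon_k.
\end{equation}
Here $\|m'\|_2=\lambda\|w\|_{[2]}$. So~\eqref{eq:eps} and $d\nu_k\le K$ give $\|\epsilon\|_\infty\le C\Lambda^2g\|w\|_{[2]}$ and $\|\epsilon\|_{[2]}\le d^{-c}g\|w\|_{[2]}$. For some absolute $C'\ge1$ it follows that
\begin{align*}
\|Jw\|_{[1]}&\le\rho(J)\|w\|_{[1]}\le(1-0.9g)\|w\|_{[1]},\\
\|Jw\|_{[2]}&\le(1-0.9g)\|w\|_{[2]}+C'\Lambda^2g\|w\|_{[1]},\\
\|Jw\|_\infty&\le(1-0.9g)\|w\|_\infty+C'\Lambda^2g\big(\|w\|_{[1]}+\|w\|_{[2]}\big).
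\end{align*}
Let $\Gamma=20C'\Lambda^2$ and $Q(w)=\|w\|_\infty+\Gamma\|w\|_{[2]}+\Gamma^2\|w\|_{[1]}$. Then
\begin{equation}\label{eq:Q}
Q(Jw)\le(1-0.8g)Q(w),\qquad\|w\|_\infty\le Q(w)\le C\Lambda^4\|w\|_\infty.
\end{equation}
Define also $(Hw)_k=(Jw)_k-w_k+2P_k\re w_k$. By~\eqref{eq:Jw}, $\|Hw\|_\infty\le C\Lambda^2g\|w\|_\infty$.

\paragraph{Step 2: One EM step.}
Suppose that $N=\|w\|_\infty\le1/(10\Lambda)$, and let $z^+$ be the coordinates of $M(x)$. Write $\Theta=\theta(x)-\theta^\star=\theta'+\theta''$. Here $\theta'$ is the linear part, and $\theta''=(0,q'')$ with $\tilde q''_k=P_k|w_k|^2$. The coefficients $(\tilde m_k,\tilde q_k)$ of $\Theta$ are $(P_kw_k,P_k(|z_k|^2-1))$. Hence
\[
\|\Theta\|_\infty\le3\lambda N\le1,\qquad\|\Theta\|_2\le C\lambda N,\qquad\|\theta''\|_2\le C\lambda N^2.
\]
By Lemmas~\ref{lem:exch} and~\ref{lem:fine}, in any zero-sum direction $(m,q)$ the derivatives of $a_k$ and $b_k$ at $\theta^\star$ equal $\tilde m_k$ and $\tilde q_k$, up to an error $C\lambda p\|(m,q)\|_2$. Let $\Delta a_k$ and $\Delta b_k$ be the increments of $a_k$ and $b_k$ from $\theta^\star$ to $\theta(x)$. Taylor's theorem, \eqref{eq:second} and~\eqref{eq:units} give
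\begin{align*}
\Delta b_k&=P_k(|z_k|^2-1)+O(\Lambda^2gN),\\
\Delta b_k-\Delta a_k&=(Db_k-Da_k)(\theta^\star)\theta'+P_k|w_k|^2+O(\Lambda^2gN^2).
\end{align*}
Since $\xs$ is a fixed point, $a_k(\theta^\star)=b_k^\star$. Lemma~\ref{lem:mult} thus gives
\[
z_k^+-z_k=-b_k^\star w_k-(\Delta b_k-\Delta a_k)-w_k\Delta b_k.
\]
Compare this with~\eqref{eq:Ju}, and use $2\re w_k+|w_k|^2=|z_k|^2-1$. The result is
\begin{equation}\label{eq:step}
z_k^+-z_k=(Hw)_k-P_k(|z_k|^2-1)z_k+O(\Lambda^2gN^2).
\end{equation}

\paragraph{Step 3: Removing the cubic term.}
When $\lambda$ is small, $P_k$ can be much larger than $g$, so the cubic term in~\eqref{eq:step} is not a small perturbation. We remove it by the change of variables $\zeta_k=\Psi(z_k)$, where
\[
\Psi(z)=\tfrac12\big(1-|z|^{-2}\big)+i\arg z,\qquad|z-1|\le\tfrac12.
\]
This is a smooth bi-Lipschitz map with $\Psi(1)=0$ and $D\Psi(1)=I$. Moreover, $D\Psi(z)[z]=|z|^{-2}$, and therefore
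\[
D\Psi(z)\big[(|z|^2-1)z\big]=2\re\Psi(z).
\]
By~\eqref{eq:step}, $|z_k^+-z_k|^2\le C(P_k^2+\Lambda^4g^2)N^2\le C\Lambda^2gN^2$. In particular, $z_k^+$ remains in the domain of $\Psi$. Expanding $\Psi$ at $z_k$, and using $\|\zeta-w\|_\infty\le CN^2$, we obtain
\[
\zeta_k^+-\zeta_k=(H\zeta)_k-2P_k\re\zeta_k+O(\Lambda^2gN^2).
\]
Equivalently,
\begin{equation}\label{eq:normal}
\|\zeta^+-J\zeta\|_\infty\le C\Lambda^2g\,\|\zeta\|_\infty^2.
\end{equation}

\paragraph{Step 4: Iteration.}
By~\eqref{eq:Q} and~\eqref{eq:normal}, $Q(\zeta^+)\le(1-0.8g)Q(\zeta)+C\Lambda^6gQ(\zeta)^2$. Initially, $Q(\zeta^{(0)})\le C\Lambda^4\delta$. If $\delta\le c\Lambda^{-10}$ with $c$ small enough, induction shows that Step~2 applies at all times and that
\[
\|\zeta^{(t)}\|_\infty\le Q(\zeta^{(t)})\le C\Lambda^4\delta\,(1-0.75g)^t.
\]
Write $\rho=\rho(J)$. For large $d$ we have $\rho\ge1-1.1g$ and $(1-0.75g)^2\le1-1.4g$. Summing~\eqref{eq:normal} gives
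\[
\|\zeta^{(t)}-J^t\zeta^{(0)}\|_{[1]}\le C\Lambda^{10}\delta^2g\sum_{j<t}\rho^{t-1-j}(1-1.4g)^j\le C\Lambda^{10}\delta^2\rho^t.
\]
Finally, $\|\zeta^{(j)}-w^{(j)}\|_\infty\le C\Lambda^8\delta^2\rho^j$ for every $j$. Using this for $j=0$ and $j=t$ proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:T}}

For large $d$ we have $0\preceq J_0\preceq(1-g)I$. By Theorem~\ref{thm:J},
\[
\|J^t-J_0^t\|_{\mathrm{op}}\le t\,d^{-c}g\,(1-g+d^{-c}g)^{t-1}.
\]
For $t\le2g^{-1}\log d$, this is at most $d^{-c/2}(1-g)^t$. Theorem~\ref{thm:local} then gives $\|e^{(t)}-J_0^te^{(0)}\|\le\eta(1-g)^t\|\xs\|$. Since $J_0$ is symmetric and equals $1-g$ on $\mathcal{V}_{\mathrm{flat}}$,
\[
(\varepsilon_{\mathrm{flat}}-\eta)(1-g)^t\le\frac{\|e^{(t)}\|}{\|\xs\|}\le(\varepsilon_0+\eta)(1-g)^t.
\]
The other shifts of $\xs$ are at distance at least $\|\xs\|$ from $\xs$, so $\xs$ is the shift nearest to $x^{(t)}$. As $\varepsilon\ge1/d$, the upper bound falls below $\varepsilon$ within this range of $t$. Both claims follow.\qed

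\section{Distant templates: Proof of Theorem~\ref{thm:far}}\label{app:far}

Lemma~\ref{lem:coarse} suggests studying the map $x\mapsto(1-B)x+A\xs$. We begin with exact inequalities for this map. For a signal $x$ with $\ip{x}{\xs}>0$, put
\[
u=\frac{\ip{x}{\xs}}\lambda,\qquad v=\frac{\|x-u\xs\|}{\sqrt\lambda},\qquad\kappa=\frac vu,\qquad\chi=\frac1{\sqrt{1+\kappa^2}}.
\]
Thus $\chi$ is the correlation of $x$ with $\xs$.

\begin{lem}\label{lem:plane}
Evaluate $A$ and $B$ at $(\ip{x}{\xs},\|x\|^2)$, and let $x^+=(1-B)x+A\xs$. Then
\begin{gather}
v^+=(1-B)v,\qquad\kappa^+=(1-A/u^+)\kappa,\label{eq:p1}\\
u^+\le\max(u,1),\qquad1-u^+\le(1-A)\max(1-u,1-\chi^2),\label{eq:p2}\\
\|x^+\|\ge\min(\|x\|,\chi\sqrt\lambda),\label{eq:p3}\\
p_d\big(\min(\|x\|^2,\chi^2\lambda)\big)\le A\le\sqrt{p_d(\chi^2\lambda)B}.\label{eq:p4}
\end{gather}
\end{lem}
\begin{proof}
The identities~\eqref{eq:p1} follow from $u^+=(1-B)u+A$. For the rest, apply Lemma~\ref{lem:temp} with $\mu=\chi^2\lambda$ and $\tau=u/\chi^2$. Then $A=G(1,\tau)$ and $B=G(\tau,\tau)$, so $(B-A)(\tau-1)\ge0$.

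Gaussian integration by parts gives
\[
\E\sum_\ell\gamma_\ell(\tau s)s_\ell=\mu\big(A+\tau(1-B)\big).
\]
The left side is nondecreasing in $\tau$, and it equals $\mu$ at $\tau=1$. Hence $(A+\tau(1-B)-1)(\tau-1)\ge0$. The two sign conditions show that $1-B=(1-A)\vartheta$ for some $\vartheta$ between $1$ and $1/\tau$.

Now $u^+=(1-A)\vartheta u+A$, and $\vartheta u$ lies between $u$ and $\chi^2$. This gives~\eqref{eq:p2}. Similarly, $\ip{x^+}{x}/\|x\|=(1-A)\vartheta\|x\|+A\chi\sqrt\lambda$, and $\vartheta\|x\|$ lies between $\|x\|$ and $\chi\sqrt\lambda$. This gives~\eqref{eq:p3}.

The upper bound in~\eqref{eq:p4} is the Cauchy--Schwarz inequality $G(1,\tau)^2\le G(1,1)G(\tau,\tau)$. For the lower bound, if $\tau\ge1$ then $A\ge G(1,1)=p_d(\chi^2\lambda)$. If $\tau\le1$ then $\ip{x}{\xs}\ge\|x\|^2$, and since $A$ increases in its first argument, $A\ge p_d(\|x\|^2)$.
\end{proof}

We now prove the theorem. Constants may depend on $\chi_0$ and $\varepsilon$, and a subscript $t$ refers to the EM iterate $x^{(t)}$. Let $p_0=p_d(\chi_0^2\lambda)$ and $t_{\max}=\lceil C_2/p_0\rceil$, for a large constant $C_2$. By Proposition~\ref{prop:p} and $\lambda/\log\log d\to\infty$, any quantity that is $\tO(t_{\max}/d)$ is smaller than every fixed power of $1/\log d$. We call such quantities \emph{negligible}.

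\paragraph{Step 1: EM follows the planar map.}
Define
\[
y^{(0)}=x^{(0)},\qquad y^{(t+1)}=(1-B_t)y^{(t)}+A_t\xs,
\]
where $A_t$ and $B_t$ are evaluated at $x^{(t)}$. We show by induction that for $t\le t_{\max}$,
\begin{equation}\label{eq:ind}
\chi_0^2/2\le u_t\le2,\qquad\chi_t^2\ge\chi_0^2/2,\qquad\sqrt d\,\max_k|X_k^{(t)}-Y_k^{(t)}|\le1/\lambda.
\end{equation}
Assume this up to time $t$. The vector $y^{(t)}$ is a linear combination of $\xs$ and $x^{(0)}$. The coefficient of $x^{(0)}$ lies in $[0,1]$, and the coefficient of $\xs$ is bounded by~\eqref{eq:ind}. By~\eqref{eq:pair} and $\|x^{(t)}-y^{(t)}\|\le1/\lambda$, the hypotheses of Lemma~\ref{lem:coarse} hold at $x^{(t)}$. With Lemma~\ref{lem:mult}, this gives
\[
X_k^{(t+1)}=(1-B_t)X_k^{(t)}+A_t\Xs_k+\tO(d^{-3/2}),
\]
uniformly in $k$ and $t$. Since $0\le B_t\le1$, these errors at most add up. So the last quantity in~\eqref{eq:ind} is negligible at time $t+1$.

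Moreover, each EM step satisfies~\eqref{eq:p1}--\eqref{eq:p3} up to an additive error $\tO(1/d)$. Summing these errors shows that, up to negligible terms,
\[
\kappa_{t+1}\le\kappa_0,\qquad\chi_{t+1}\ge\chi_0,\qquad\chi_0^2\le u_{t+1}\le1,\qquad\|x^{(t+1)}\|^2\ge\chi_0^2\lambda.
\]
This closes the induction. By~\eqref{eq:comp}, the function $\log p_d$ is Lipschitz with an absolute constant. Hence~\eqref{eq:p4} gives $A_t\ge p_0/2$ for all $t\le t_{\max}$.

\paragraph{Step 2: The upper bound.}
By~\eqref{eq:p1}, $\kappa_{t+1}\le(1-p_0/4)\kappa_t+\tO(1/d)$. After $C/p_0$ steps we therefore have $\kappa_t\le\varepsilon/4$ and $1-\chi_t^2\le\varepsilon^2/16$, and these bounds persist until $t_{\max}$. From then on,~\eqref{eq:p2} gives
\[
1-u_{t+1}\le(1-p_0/2)\max(1-u_t,\varepsilon^2/16)+\tO(1/d).
\]
After another $C/p_0$ steps, $|1-u_t|\le\varepsilon/4$ and $v_t\le\varepsilon/2$. Thus $T_\varepsilon\le t_{\max}$ if $C_2$ is large enough.

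\paragraph{Step 3: The lower bound.}
For $t\le t_{\max}$ and $r\ne0$, Step~1 gives $\|x^{(t)}-\T_r\xs\|^2\ge\lambda-2>\varepsilon^2\lambda$. At time $T_\varepsilon$, the iterate is therefore within $\varepsilon\sqrt\lambda$ of $\xs$ itself. This forces $1-\chi_{T_\varepsilon}^2\le\varepsilon^2<1-\chi_0^2$, so $\kappa$ has decreased by a positive constant. Let $T$ be the first time at which $\kappa_t\le\kappa_0-1/\lambda$. Then $T\le T_\varepsilon$.

By~\eqref{eq:p1}, $\kappa_t-\kappa_{t+1}\le CA_t+\tO(1/d)$. Summing gives
\[
\sum_{t<T}A_t\ge\frac1{C\lambda}.
\]
For $t<T$, the quantity $v_t=\kappa_tu_t$ is bounded away from zero, and $v_t-v_{t+1}=B_tv_t+\tO(1/d)$. Summing gives $\sum_{t<T}B_t\le C$.

Finally, $\chi_t^2\lambda\le\chi_0^2\lambda+C$ for $t<T$. So~\eqref{eq:p4} and the Lipschitz bound on $\log p_d$ give $A_t^2\le Cp_0B_t$. By Cauchy--Schwarz,
\[
\frac1{C^2\lambda^2}\le\Big(\sum_{t<T}A_t\Big)^2\le T\sum_{t<T}A_t^2\le C\,T\,p_0.
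\]
This is the lower bound. The exponent for $\lambda=\alpha\log d$ follows from Proposition~\ref{prop:p}.\qed

\end{document}
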